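\documentclass[review,fleqn]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\sa}{s_{\alpha}}
\newcommand{\sbe}{s_{\beta}}
\newcommand{\eps}{\varepsilon}
\biboptions{authoryear}

\begin{document}
\begin{frontmatter}

\title{Weak Loyalty That Forms Slowly Can Force Patient Duopolists to Near-Monopoly Prices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study two firms with differing costs that sell repeatedly to a myopic customer in a covered market with a price ceiling. Prior work takes her to be loyal from the outset, and weak loyalty then has weak effects. We instead let loyalty, an additive switching cost, begin irreversibly once one firm has outsold the other by $n$ units. Fix any symmetric log-concave taste shock, any positive switching cost and any cost difference, subject to a no-exclusion condition that always holds for logistic and normal shocks. If $n$ is large, the firms are patient and the ceiling is high enough, then in \emph{every} pure Markov equilibrium each firm makes about half of the sales, at an average price near the ceiling. The only refinement is that a firm certain not to sell quotes its opportunity cost. For bounded shocks, such prices and shares also arise in the unique equilibrium of a long undiscounted finite game. Finally, across all finite-state models of history-dependent preferences, vanishingly weak preferences can force ceiling prices exactly when the discount factor is at least $(\sqrt5-1)/2$.
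\end{abstract}

\begin{keyword}
Customer loyalty, product cost asymmetry, price discrimination, Markov equilibrium, Bertrand paradox.
\end{keyword}
\end{frontmatter}

\section{Introduction}

A common approach to dynamic competition with loyal customers is to attach each customer to the firm that served her last \citep{dube,cabral16,ton}. A broad conclusion has emerged from such models. Small switching costs move prices only a little, and often downward, because firms compete for the right to charge a premium later \citep{arie,rhodes,csz}. Markov equilibrium is accordingly used as the competitive benchmark for these markets.

\citet{ton} use this approach to ask how loyalty and a difference in product costs together determine prices, shares and the survival of the high-cost firm. They take the customer's loyalty as given, and leave open how it is built and how it evolves. Yet in applications such as ride-hailing and food delivery, a new customer may use both firms for some time before she develops a habit. We add this formative phase to their market. The customer becomes loyal once one firm has sold her $n$ more units than the other. From then on she behaves as in their model.

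This addition can overturn the conclusion above. The reason starts from a familiar fact: competition for a loyal customer is tougher than competition for an unattached one. A firm that is one sale away from making the customer loyal therefore hesitates to make that sale, and its rival can charge more. This makes the unattached customer more valuable to the rival, which then hesitates even more when it is in the lead. We show that for large $n$ and patient firms, only the price ceiling can stop this feedback.

Our technical contributions are listed below. They concern a myopic customer, a covered market, symmetric log-concave shocks, and pure equilibria in which a firm that is certain not to sell quotes its opportunity cost.
\begin{itemize}
\item In the infinite horizon setting, fix any positive switching cost and any cost difference that satisfy a no-exclusion condition. For large $n$, patient firms and a high enough ceiling, a Markov equilibrium exists, and \emph{every} Markov equilibrium has near-monopoly average prices and nearly equal shares (Theorem~\ref{thm:ih}). These prices persist when the shock, the switching cost and the cost difference are scaled toward zero (Corollary~\ref{cor:scale}). This is a counterpart for loyalty of the search paradox of \citet{diamond}.
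\item With bounded shocks and no discounting, the outcome does not depend on the Markov restriction. The finite horizon game has a unique equilibrium, and for large $n$, a high ceiling and a long horizon, it has the same features (Theorem~\ref{thm:fh}).
\item Over all finite-state preference processes, we determine exactly how much patience is needed for weak preferences to force monopoly prices. The threshold is $(\sqrt5-1)/2$ (Theorem~\ref{thm:gold}).
\end{itemize}

Folk theorems show that patient firms \emph{can} sustain high prices. Here the competitive equilibrium disappears, and the high-cost firm obtains half of the market at close to the monopoly margin. We discuss related work in \ref{app:lit} and the scope of the assumptions in \ref{app:scope}. Proofs are in \ref{app:proofs}.

\section{Problem Setting: Competition, Costs, and Loyalty Formation}

\noindent\textit{Firms with Costs:} Firms $A$ and $B$ have unit costs $c_A\ge c_B$, and $\Delta=c_A-c_B$. In each period they observe the customer's state and simultaneously quote her prices $p_A,p_B\le R$. Prices below cost are allowed. The ceiling $R>c_A$ is the most she will pay, so it is also the monopoly price. We write $R=\infty$ for the market without a ceiling.

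\noindent\textit{Customers with Loyalty:} The customer buys one unit per period. She buys from $A$ if $\xi+\sigma\ge p_A-p_B$, and from $B$ otherwise. The shock $\xi$ is private and i.i.d.\ over time, with distribution function $F$ and density $f$. The bias $\sigma$ depends on her state. A \emph{loyal} customer is in state $\alpha$ after buying from $A$, where $\sigma=\sa$, and in state $\beta$ after buying from $B$, where $\sigma=-\sbe$.

\noindent\textit{Dynamics:} An \emph{unattached} customer is on one of the \emph{rungs} $1,\dots,N$, where $N=2n-1$. On rung $i$, firm $A$ leads by $i-n$ sales and the bias is $\sigma_i$. A purchase from $A$ moves her to $i+1$, and a purchase from $B$ moves her to $i-1$. We identify $N+1$ with $\alpha$ and $0$ with $\beta$. Once loyal, she moves only between $\alpha$ and $\beta$.

\begin{assumption}\label{as}
(i) The density $f$ is symmetric and log-concave. It is positive on $(-l,l)$ and zero outside $[-l,l]$, where $0<l\le\infty$.
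(ii) $\sa,\sbe\ge0$, $S:=\sa+\sbe>0$, and $-\sbe\le\sigma_i\le\sa$ on every rung.
(iii) $\Delta+\sbe<\bar z$ and $\sa-\Delta<\bar z$, where $\bar z=l+1/f(l)$ and $f(l)$ is the left limit of $f$ at $l$.
\end{assumption}

Part (iii) is the no-exclusion condition. It ensures that a patient firm cannot shut its rival out of both loyal states. It holds automatically if $l=\infty$ or $f(l)=0$, since then $\bar z=\infty$. The loyal phase is the linear loyalty model of \citet{ton} with equal slopes and without a price floor. We measure the strength of preferences by
\[
L=\max\{\sa,\sbe\}+\begin{cases} l, & l<\infty,\\ 1/(2f(0)), & l=\infty,\end{cases}
\qquad\text{and put } g=L+\Delta .
\]

\subsection{Single Stage Setting}

\noindent\textit{Firm's Objective:} Consider one period with a bias $|\sigma|\le\max\{\sa,\sbe\}$ and arbitrary real \emph{opportunity costs} $k_A,k_B$. With $y=\sigma+p_B-p_A$, the firms maximize their surpluses
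\[
a=(p_A-k_A)F(y),\qquad b=(p_B-k_B)F(-y).
\]

\noindent\textit{Market Outcomes:} A \emph{stage equilibrium} is a pure Nash equilibrium in which a firm $j$ that sells with probability zero quotes $\min\{R,k_j\}$. This is the usual Bertrand convention, called cautiousness by \citet{bv}. It imposes nothing when $l=\infty$.

\begin{proposition}\label{prop:stage}
Under Assumption~\ref{as}(i), there is a unique stage equilibrium. For $R<\infty$ it is continuous in $(k_A,k_B)$. The following statements hold, as do their mirror images with the firms exchanged.
\begin{enumerate}[(i)]
\item $\min\{R,k_A\}\le p_A\le\max\{k_A,k_B\}+L$. If the upper bound is below $R$, the equilibrium is the same as without a ceiling.
\item $a\ge\min\{0,R-k_A\}$. If $k_A\le R$, then $a$ is nondecreasing in $\sigma$.
\item For all $p\le p_A$ and $D\ge0$, we have $b\ge p-D-k_B-F(|\sigma|-D)(p-k_B)^+$.
\item If $l<\infty$ and $A$ sells with probability $1-\eps>0$, then $\eps(p_A-k_A)\le\omega(\eps)$. Here $\omega(\eps)=l+F^{-1}(\eps)$ is continuous and increasing, with $\omega(0)=0$ and $\omega\le2l$.
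\end{enumerate}
\end{proposition}

Without a ceiling, the surpluses depend only on $A$'s advantage $z=\sigma+k_B-k_A$. We write them as $a=\pi(z)$ and $b=\pi(-z)$, and we call the curve of these pairs the \emph{profit frontier}.

\begin{proposition}\label{prop:frontier}
Under Assumption~\ref{as}(i):
\begin{enumerate}[(i)]
\item $\pi$ is $1$-Lipschitz, and it is strictly increasing on $(-\bar z,\infty)$. It equals $0$ for $z\le-\bar z$ and $z-l$ for $z\ge\bar z$. Also $\pi(0)=1/(4f(0))$.
\item $\Pi(z)=\pi(z)+\pi(-z)$ is $1$-Lipschitz and strictly increasing in $|z|$.
\item If $|z_0|<\bar z$, then $z_0$ minimizes $\lambda\pi(z)+(1-\lambda)\pi(-z)$ for some $\lambda\in(0,1)$.
\end{enumerate}
\end{proposition}

\subsection{Multi-Period Setting}

\noindent\textit{Forward Looking Firms:} The firms share a discount factor $\delta$. Let $x^A$ and $x^B$ be the states that follow state $x$ after a sale by $A$ and by $B$. If the continuation values of $A$ and $B$ are $u$ and $v$, the opportunity costs in state $x$ are
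\begin{equation}\label{eq:k}
k_A=c_A-\delta[u(x^A)-u(x^B)],\qquad k_B=c_B-\delta[v(x^B)-v(x^A)],
\end{equation}
and the current values are
\begin{equation}\label{eq:val}
u'(x)=\delta u(x^B)+a(x),\qquad v'(x)=\delta v(x^A)+b(x).
\end{equation}

\noindent\textit{Market Outcomes:} For $\delta<1$, a \emph{Markov equilibrium} consists of values with $(u',v')=(u,v)$, together with the stage equilibrium prices in each state. These are the pure, cautious, stationary Markov perfect equilibria. The \emph{per-period profits} are $(1-\delta)u$ and $(1-\delta)v$. Shares of sales and fractions of time are expected averages with weights $(1-\delta)\delta^t$.

With a finite horizon, an \emph{equilibrium} is a pure subgame perfect equilibrium that is cautious after every history. It exists and is unique, by Proposition~\ref{prop:stage} and backward induction. Its values $u_\tau,v_\tau$ with $\tau$ periods left are obtained by iterating \eqref{eq:val} from zero. In both settings values are nonnegative, because a firm can always price at cost.

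The two loyal states have the same successors, and hence the same opportunity costs. For these states write
\begin{gather*}
\zeta=k_B-k_A,\qquad \bar a=a(\beta),\qquad \bar b=b(\alpha),\\
K_A=u(\alpha)-u(\beta),\qquad K_B=v(\beta)-v(\alpha).
\end{gather*}
In a Markov equilibrium, \eqref{eq:val} gives $(1-\delta)u(\beta)=\bar a$ and $(1-\delta)v(\alpha)=\bar b$. Let $G(z)=\Pi(z+\sa)-\Pi(z-\sbe)$ and $Z=\{z: z=G(z)-\Delta\}$.

\begin{proposition}\label{prop:loyal}
Suppose Assumption~\ref{as} holds and $R>c_A+L$.
\begin{enumerate}[(i)]
\item In every Markov equilibrium, and in every period of a finite game, a loyal customer is quoted at most $c_A+L$. Moreover, $K_A,K_B\in[0,S]$, $\bar a=\pi(\zeta-\sbe)\le g$, and $\bar b=\pi(-\zeta-\sa)\le g$.
\item Along Markov equilibria with $\delta\to1$, $\zeta$ is bounded and its limit points lie in $Z$. In the finite game with $\delta=1$, $\zeta_\tau$ converges to a point of $Z$ as $\tau\to\infty$.
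\item There is $\gamma>0$ such that each $\zeta^*\in Z$ has a weight $\lambda\in(0,1)$ with
\[
\lambda[\pi(z)-\pi(\zeta^*-\sbe)]+(1-\lambda)[\pi(-z)-\pi(-\zeta^*-\sa)]\ge\gamma\quad\text{for all }z.
\]
\end{enumerate}
\end{proposition}

Part (i) is the competitive benchmark. Part (iii) says that the long-run profits from a loyal customer lie strictly below the whole profit frontier. We do not need the equilibrium of the loyal phase to be unique.

\section{Slowly Forming Loyalty: Analysis and Insights}

\subsection{Infinite Horizon Setting}

\begin{theorem}\label{thm:ih}
Under Assumption~\ref{as}, there is $n_0$, depending only on $F,\sa,\sbe$ and $\Delta$, with the following property. For every $n\ge n_0$, every choice of the biases $\sigma_i$ and every $\kappa>0$, there are $\delta_0<1$ and $C<\infty$ such that the conclusions below hold for all $\delta\in[\delta_0,1)$. Suppose $R<\infty$ and either
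\begin{enumerate}[(I)]
\item $R\ge c_A+C\log\frac1{1-\delta}$, in which case put $R'=R$; or
\item $l<\infty$ and $R\ge c_A+6L+2\Delta$, in which case put $R'=R-L$.
\end{enumerate}
Then a Markov equilibrium exists. In every Markov equilibrium, starting from every rung:
\begin{enumerate}[(a)]
\item the per-period profit of each firm $j$ is at least $(1-\kappa)(R'-c_j)/2$;
\item each firm's share of sales is within $\kappa$ of $1/2$, and the customer is loyal for a fraction of time at most $\kappa$.
\end{enumerate}
If instead $R=\infty$, there is no Markov equilibrium.
\end{theorem}

\begin{corollary}\label{cor:scale}
Fix $n,\kappa$ and $\delta$ as in Theorem~\ref{thm:ih}, and fix $c_B<R<\infty$. Multiply the shock, all biases and $\Delta$ by $t>0$. For all small enough $t$, conclusions (a) and (b) hold with $R'=R$, although a loyal customer would be quoted at most $c_B+O(t)$.
\end{corollary}

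\subsubsection{Discussion}

The main difficulty is to exclude every competitive equilibrium, including asymmetric and non-monotone ones. We do so by computing each firm's value along the path on which it keeps losing. For $A$ this path runs down the ladder, and for $B$ it runs up. The two paths cross the same rungs. As long as the ceiling is slack, the pair of surpluses on each rung lies on the profit frontier, whatever the equilibrium. By Proposition~\ref{prop:loyal}(iii), some firm therefore loses at least about $N\gamma$ by making the sale that creates loyalty.

That firm's price on its last rung reflects this loss. Its rival can undercut that price, concede the next sale, and repeat. For large $N$, this earns the rival more than any competitive equilibrium could pay it. So the ceiling must bind somewhere. We then show that it binds at both ends of the ladder, which lets each firm secure nearly the monopoly margin in every other period.

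The threshold $n_0$ need not be large. Take equal costs, $\xi$ uniform on $[-l,l]$, $\sigma_i=0$ and $\sa=\sbe=s\le l$. When $s=l$, the loyal phase is the multiplicative loyalty model of \citet{ton}, and Theorem~\ref{thm:ih} holds for all $n\ge6$. For smaller $s$, a threshold of order $l/s$ suffices. Both claims are checked after the proof of the theorem.

\subsection{Finite Horizon Setting}

\begin{theorem}\label{thm:fh}
Suppose Assumption~\ref{as} holds, $l<\infty$ and $\delta=1$. For all large enough $n$, the unique equilibrium of the $T$-period game has the following properties, starting from every rung.
\begin{enumerate}[(a)]
\item If $R=\infty$, there is $r>1$ such that each firm earns at least $r^T$ for all large $T$.
\item There is $R_1$, independent of $T$, such that for each finite $R\ge R_1$, firm $j$ earns at least $T(R-L-c_j)/2-o(T)$ and makes $T/2+o(T)$ sales in expectation.
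\end{enumerate}
\end{theorem}

\subsection{The Role of Patience}

Theorem~\ref{thm:ih} uses patient firms, and no other model of customer memory can do without some patience. A \emph{preference process} consists of a finite set of states, a bias $\sigma(x)$ in each state, and transition probabilities that depend on the state and on who sells. Markov equilibria are defined by \eqref{eq:k} and \eqref{eq:val}, with expected continuation values. We define $L$ with $\max_x|\sigma(x)|$ in place of $\max\{\sa,\sbe\}$. Let $\varphi=(1+\sqrt5)/2$.

\begin{theorem}\label{thm:gold}
\begin{enumerate}[(a)]
\item Let $\delta<1/\varphi$. Under Assumption~\ref{as}(i), for every preference process and every ceiling, all prices in every Markov equilibrium are at most $c_A+(L+\Delta)/(1-\varphi\delta)$.
\item Let $1/\varphi\le\delta<1$ and $c_A=c_B<R<\infty$. There are three-state preference processes, with uniform shocks and arbitrarily small $L$, that have a starting state from which every sale is made at price $R$ in every Markov equilibrium.
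\end{enumerate}
\end{theorem}

The customer in part (b) has a taste for variety. That example shows that the bound on $\delta$ in part (a) is sharp. It does not identify the value of $\delta_0$ in Theorem~\ref{thm:ih}.

\subsection{Managerial Insights}

The following observations apply under the conditions of Theorem~\ref{thm:ih}.
\begin{enumerate}
\item A high-cost firm can thrive without a loyal following. Its rival's reluctance to create loyalty gives it about half of the market.
\item Evidence that loyal customers pay competitive prices does not show that loyalty is harmless. Those low prices are the reason that unattached customers pay high ones.
\item Near-monopoly prices and stable shares need not reflect an agreement or a response to past prices. A Markov equilibrium may therefore be a poor competitive benchmark when loyalty takes time to form.
\end{enumerate}

\section{Conclusion}

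We added a formative phase to a duopoly with customer loyalty and differing costs. Under Assumption~\ref{as}, with a long formative phase, patient firms and a high ceiling, every pure cautious Markov equilibrium divides nearly the monopoly profit between the firms. The same loyalty keeps prices within $L$ of the higher cost when it is present from the start. How loyalty forms can thus matter more for prices and shares than how strong it is.

\appendix

\section{Additional Literature Review}\label{app:lit}

Our loyal phase comes from \citet{cabral16} and \citet{ton}. Cabral shows that switching costs can lower prices and profits in this market. Proposition~\ref{prop:loyal}(iii) expresses that insight in a form that covers asymmetric firms and all equilibria. The reduction to a static game with opportunity costs is standard \citep{cr}. For a logit duopoly without price discrimination, \citet{csz} show that, for generic discount factors, a Markov equilibrium varies continuously as a small switching cost is introduced. In all three loyalty models, a single purchase attaches the customer.

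A ladder with absorbing ends appears in the lock-in model of \citet{arthur} and in the tug-of-war of \citet{hv}. The tendency of a duopoly to move toward states with higher joint profit is due to \citet{budd}. Three papers are closest to our mechanism. \citet{cdh} find numerically that a leader may raise its price to preserve product compatibility. \citet{esteves} shows in a two-period model that firms distort prices to avoid recognizing their customers. \citet{dudey} shows that fixed capacities can yield monopoly prices. Our firms have no capacity limit, and the main step is to prove that an arbitrarily small loss of profit makes the ends of a long ladder act like one.

In \citet{mt}, price commitments keep Markov equilibrium profits away from the Bertrand level. Collusion supported by loyalty rewards or by a record of past wins is studied by \citet{fong} and \citet{sh}, where it is one equilibrium among several. The idea that small payoffs can be amplified backward through a long finite game appears in \citet{conlon}. The equation $\delta+\delta^2=1$ behind Theorem~\ref{thm:gold} is the usual incentive constraint for taking turns. We know of no earlier result in which the formation of arbitrarily weak loyalty eliminates every competitive Markov equilibrium.

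\section{Scope of the Assumptions and Future Directions}\label{app:scope}

The myopic customer, the covered market and the observed state follow \citet{ton}. We add a ceiling so that a monopoly price exists. The biases $\sigma_i$ allow preferences to build up gradually along the ladder. The threshold $n$, however, is sharp and known, and crossing it is irreversible. We have not treated random thresholds, loyalty that lapses, forward looking customers, price floors, mixed strategies or more than two firms. We also do not estimate $\delta_0$, which may be very close to one when $n$ is large.

\section{Proofs}\label{app:proofs}

A mirror image of a statement exchanges the firms and replaces rung $i$ by $N+1-i$. Our constants are chosen to be valid for both versions.

\subsection{Proof of Proposition~\ref{prop:stage}}

\begin{proof}
For $|y|<l$ let $\mu(y)=F(y)/f(y)$. It is continuous, and it is nondecreasing because $F$ is log-concave. If $l<\infty$, its limits at $-l$ and $l$ are $0$ and $1/f(l)$. In that case extend it to a monotone correspondence by setting $\mu(y)=\{0\}$ for $y\le-l$, $\mu(l)=[1/f(l),\infty]$, and $\mu(y)=\{\infty\}$ for $y>l$.

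Fix $p_B$. Exactly one price $p^*$ satisfies $p^*-k_A\in\mu(\sigma+p_B-p^*)$. The derivative of $A$'s payoff is $F(y)-(p_A-k_A)f(y)$. So, on prices with positive demand, the payoff strictly increases up to $p^*$ and strictly decreases afterward. If demand at $p^*$ is zero, then $p^*=k_A$. It follows that $\min\{R,p^*\}$ is $A$'s only cautious best response. The stage equilibria are therefore the finite solutions of
\begin{equation}\label{eq:foc}
\begin{gathered}
p_A\in\min\{R,k_A+\mu(y)\},\qquad p_B\in\min\{R,k_B+\mu(-y)\},\\
\sigma=y+p_A-p_B .
\end{gathered}
\end{equation}
Under the first two conditions, $y+p_A-p_B$ is a strictly increasing correspondence of $y$ whose range is $\mathbb R$. Hence $y$ is unique. At a given $y$, at most one of $\mu(y)$ and $\mu(-y)$ is not a singleton, so the prices are unique too. For the same reasons, $y$ and $p_A$ are nondecreasing in $\sigma$, and $p_B$ is nonincreasing. For $R<\infty$ the solution is locally bounded and has a closed graph in $(k_A,k_B)$, so it is continuous.

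(i) The lower bound follows from \eqref{eq:foc}. If $y\ge0$, then $p_B\le k_B+\mu(0)$ and $p_A\le p_B+|\sigma|$. Since $\mu(0)=1/(2f(0))\le l$, both prices are at most $k_B+L$. The case $y\le0$ is the mirror image. If both prices are below $R$, they solve \eqref{eq:foc} with $R=\infty$.

(ii) The bound follows by quoting $\min\{R,k_A\}$. If $k_A\le R$, then $p_A-k_A$ and $F(y)$ are nonnegative and nondecreasing in $\sigma$.

(iii) By quoting $p-D$, firm $B$ misses the sale with probability at most $F(|\sigma|-D)$.

(iv) Suppose $\eps>0$. By cutting its price by $l-y=\omega(\eps)$, firm $A$ sells surely. Optimality gives $(1-\eps)(p_A-k_A)\ge p_A-k_A-\omega(\eps)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:frontier}}

\begin{proof}
(i) Let $m_j=p_j-k_j$. By \eqref{eq:foc}, $z=y+m_A-m_B$, where $y$ and $m_A$ are nondecreasing in $z$ and $m_B$ is nonincreasing. So $z+m_B=y+m_A$ is nondecreasing and $1$-Lipschitz in $z$. The same then holds for $\pi(z)=\max_{y'}(z+m_B-y')F(y')$. For $|z|<\bar z$, the value $y\in(-l,l)$ is strictly increasing in $z$, and $\pi(z)=F(y)^2/f(y)$. For $z\ge\bar z$, we have $y=l$, $m_B=0$ and $m_A=z-l$. The claims follow.

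(ii) The two terms of $\Pi$ are $1$-Lipschitz and move in opposite directions, so $\Pi$ is $1$-Lipschitz. For $0\le z<\bar z$ we have $\Pi=[F(y)^2+F(-y)^2]/f(y)$ with $y\ge0$. The numerator strictly increases and the denominator does not increase. For $z\ge\bar z$, $\Pi=z-l$.

(iii) The function $h(q)=f(F^{-1}(q))$ is concave on $(0,1)$, because its derivative is $(\log f)'(F^{-1}(q))$. Let $q_0$ be $A$'s sale probability at $z_0$, and let $r_0=1-q_0$. Take a supporting line of $h$ at $q_0$. Its values $h_1$ and $h_0$ at $q=1$ and $q=0$ are nonnegative and not both zero. This line is the tangent of $w_Aq^2+w_B(1-q)^2$ at $q_0$ exactly when
\[
\begin{pmatrix}1-r_0^2&-r_0^2\\-q_0^2&1-q_0^2\end{pmatrix}
\begin{pmatrix}w_A\\w_B\end{pmatrix}=\begin{pmatrix}h_1\\h_0\end{pmatrix}.
\]
The determinant is $2q_0r_0>0$ and the inverse has positive entries, so $w_A,w_B>0$. By convexity, $w_Aq^2+w_B(1-q)^2\ge h(q)$, with equality at $q_0$. Dividing by $h(q)$ gives $w_A\pi(z)+w_B\pi(-z)\ge1$ for $|z|<\bar z$, with equality at $z_0$. Beyond $\pm\bar z$ the left side increases with $|z|$. Take $\lambda=w_A/(w_A+w_B)$.
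\end{proof}

\subsection{Proof of Proposition~\ref{prop:loyal}}

\begin{proof}
(i) In a Markov equilibrium, the loyal states have $k_A=c_A-\delta K_A$ and $K_A=a(\alpha)-a(\beta)$. Suppose $k_A>R$. Then $a(\beta)\le0$ and $a(\alpha)\ge R-k_A$, so $k_A\le c_A+\delta(k_A-R)$. This implies $k_A\le R$, a contradiction. Hence $k_A\le R$, and Proposition~\ref{prop:stage}(ii) gives $K_A\ge0$. Similarly $K_B\ge0$.

Thus $k_j\le c_j$, prices are at most $c_A+L<R$, and the surpluses are given by $\pi$. In particular,
\[
K_A=\pi(\zeta+\sa)-\pi(\zeta-\sbe),\qquad K_B=\pi(\sbe-\zeta)-\pi(-\zeta-\sa).
\]
Both lie in $[0,S]$, and $K_A-K_B=G(\zeta)$. Since $\zeta=\delta(K_A-K_B)-\Delta$, we have $|\zeta+\Delta|\le S$. Therefore $\bar a\le\pi(0)+\sa\le g$ and $\bar b\le\pi(0)+\Delta+\sbe\le g$. In a finite game the same statements follow by induction, starting from $K_A=K_B=0$.

(ii) The first claim follows from $\zeta=\delta G(\zeta)-\Delta$ and $|G|\le S$. In the finite game, $\zeta_{\tau+1}=H(\zeta_\tau)$, where $H=G-\Delta$ maps $[-\Delta-S,-\Delta+S]$ into itself. By Proposition~\ref{prop:frontier}(ii), $z+H(z)$ is strictly increasing on $z\ge-\sa$ and on $z\le\sbe$, and hence everywhere. The two points of a $2$-cycle of $H$ would have the same value of $z+H(z)$, so there is no $2$-cycle. By the theorem of \citet{coppel}, if a continuous self-map of a compact interval has no $2$-cycle, then every orbit converges to a fixed point.

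(iii) Let $\zeta^*\in Z$. If $\zeta^*+\sa\le-\bar z$, then $G(\zeta^*)=-S$, so $\zeta^*+\sa=-\Delta-\sbe$. If $\zeta^*-\sbe\ge\bar z$, then $G(\zeta^*)=S$, so $\zeta^*-\sbe=\sa-\Delta$. Both contradict Assumption~\ref{as}(iii). So some $z_0\in(\zeta^*-\sbe,\zeta^*+\sa)$ has $|z_0|<\bar z$. For this point, $\pi(z_0)>\pi(\zeta^*-\sbe)$ and $\pi(-z_0)>\pi(-\zeta^*-\sa)$. Proposition~\ref{prop:frontier}(iii) now gives a weight $\lambda$ with a positive gap. The same weight gives at least half of that gap near $\zeta^*$. Since $Z$ is compact, one $\gamma>0$ serves for all of $Z$.
\end{proof}

\subsection{A Lower Bound on Values}

Define the excess values $U(i)=u(i)-u(\beta)$ and $V(i)=v(i)-v(\alpha)$. Then $U(0)=V(N+1)=0$, $U(N+1)=K_A$ and $V(0)=K_B$. On every rung, \eqref{eq:val} gives
\begin{equation}\label{eq:UV}
U'(i)=\delta U(i-1)+a(i)-\bar a,\qquad V'(i)=\delta V(i+1)+b(i)-\bar b .
\end{equation}
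The opportunity costs on the end rungs are
\begin{equation}\label{eq:ends}
\begin{aligned}
k_A(N)&=c_A+\delta[U(N-1)-K_A], & k_B(N)&=c_B-\delta V(N-1),\\
k_B(1)&=c_B+\delta[V(2)-K_B], & k_A(1)&=c_A-\delta U(2).
\end{aligned}
\end{equation}
Let $\eps_B$ be the probability that $B$ sells on rung $1$, and let $\eps_A$ be the probability that $A$ sells on rung $N$. These are the only sales that create loyalty. The next lemma shows that a margin of $2\rho$ on rung $N$ is worth about $\rho$ per period to $B$ on every rung, provided $\eps_B$ is small.

\begin{lemma}\label{lem:bar}
Let $N\ge3$, $K_B\ge0$ and $0\le2\rho\le R-c_B$. Suppose that $V(i)\ge M+\rho(i-1)$ on all rungs and that $b(N)\ge2\rho+c_B-k_B(N)$. Then $V'(i)\ge M'+\rho(i-1)$ on all rungs, where
\[
M'=\delta M-\eps_BM^++[1-N(1-\delta)]\rho-\bar b .
\]
\end{lemma}

\begin{proof}
It suffices to show that $V'(i)+\bar b\ge\delta(M+\rho i)-\eps_BM^+$. Note that $c_B-k_B(i)=\delta[V(i-1)-V(i+1)]$.

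If $i<N$ and $k_B(i)\le R$, then $b(i)\ge0$, so $V'(i)+\bar b\ge\delta V(i+1)\ge\delta(M+\rho i)$.

If $i=N$, or if $i>1$ and $k_B(i)>R$, then $b(i)\ge2\rho+c_B-k_B(i)$. So $V'(i)+\bar b\ge2\rho+\delta V(i-1)\ge\delta(M+\rho i)$.

If $i=1$ and $k_B(1)>R$, then $B$ quotes $R$, and
\begin{align*}
V'(1)+\bar b&=(1-\eps_B)\delta V(2)+\eps_B(R-c_B+\delta K_B)\\
&\ge\delta(M+\rho)-\eps_BM^+.\qedhere
\end{align*}
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ih}}

\begin{proof}
\textit{Existence.} For $R<\infty$, the map \eqref{eq:val} is continuous. It preserves the box $0\le u\le(R-c_A)/(1-\delta)$, $0\le v\le(R-c_B)/(1-\delta)$. Brouwer's theorem gives a Markov equilibrium.

\textit{Choice of $n_0$.} Let $\psi(D)=F(\max_i|\sigma_i|-D)$. Using $|\sigma_i|\le\max\{\sa,\sbe\}$, fix $D_0\ge0$, independently of $n$ and the $\sigma_i$, with $\psi(D_0)\le\min\{1/4,\gamma/(4g)\}$. Choose $n_0$ so that $n\ge n_0$ implies
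\begin{equation}\label{eq:n0}
(N-5)\gamma>18g+4D_0 .
\end{equation}

Fix such an $n$. Consider a sequence of Markov equilibria with $\delta\to1$ of one of three kinds: (I) $R<\infty$ and $(R-c_A)/\log\frac1{1-\delta}\to\infty$; (II) the conditions of case (II) hold; or (III) $R=\infty$. It suffices to show that (III) is impossible, and that in (I) and (II) the conclusions eventually hold along a subsequence. In all cases we may assume $R\ge c_A+6L+2\Delta$. We may also assume $\zeta\to\zeta^*\in Z$. Let $\lambda$ be the weight given by Proposition~\ref{prop:loyal}(iii). Call a rung \emph{capped} if $\max\{k_A,k_B\}\ge R$ there.

\medskip\noindent\textbf{Step 1: Eventually some rung is capped.}
Suppose that no rung is capped along a subsequence. Then $a,b\ge0$ on every rung, so
\begin{equation}\label{eq:mono}
u(i)\ge\delta u(i-1),\qquad v(i)\ge\delta v(i+1)\qquad(1\le i\le N).
\end{equation}
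Put $W=\max\{U(N-1),V(2),0\}$. For $2\le i\le N+1$, we have $v(i)\le\delta^{-N}v(2)\le\delta^{-N}[W+\bar b/(1-\delta)]$. Hence, for these $i$,
\begin{equation}\label{eq:vb}
(1-\delta)v(i)\le\bar b+o(1+W),\qquad V(i)\le W+Ng+o(1+W).
\end{equation}

We first bound $W$ from above. On rung $N$, apply Proposition~\ref{prop:stage}(iii) with $p=k_A$ and $D=D_0$. This gives
\[
v(N)\ge k_A-D_0-c_B+\delta v(N-1)-\psi(D_0)(k_A-k_B)^+ .
\]
Here $v(N-1)\ge\delta v(N)$. By \eqref{eq:ends} and \eqref{eq:vb}, $k_A-k_B\le2W+(N+1)g+o(1+W)$ and $(1-\delta^2)v(N)\le2\bar b+o(1+W)$. Substituting for $k_A$ from \eqref{eq:ends} bounds $U(N-1)$. Together with the mirror bound on $V(2)$, we get
\begin{equation}\label{eq:up}
\begin{aligned}
W\le{}&\max\{K_A,K_B\}+\Delta+D_0+2\max\{\bar a,\bar b\}\\
&+\psi(D_0)[2W+(N+1)g]+o(1+W).
\end{aligned}
\end{equation}
Since $S+\Delta\le2g$, the choice of $D_0$ yields
\begin{equation}\label{eq:up2}
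W\le8g+2D_0+(N+1)\gamma/2+o(1).
\end{equation}

We next bound $W$ from below. Let $2\le i\le N-1$. By \eqref{eq:mono}, \eqref{eq:vb} and the boundedness of $W$,
\[
k_B(i)\le c_B+(1-\delta^2)v(i+1)\le c_B+2g+o(1).
\]
Likewise $k_A(i)\le c_A+2g+o(1)$. As $R\ge c_A+2g+4L$, Proposition~\ref{prop:stage}(i) shows that $(a(i),b(i))$ lies on the profit frontier. Iterating \eqref{eq:UV} and using $a,b\ge0$ gives
\[
U(N-1)\ge\delta^N\sum_{i=2}^{N-1}a(i)-(N-1)\bar a,\qquad
V(2)\ge\delta^N\sum_{i=2}^{N-1}b(i)-(N-1)\bar b .
\]
Weight these by $\lambda$ and $1-\lambda$, and apply Proposition~\ref{prop:loyal}(iii) on each rung:
\begin{equation}\label{eq:low}
W\ge(N-2)\gamma-\max\{\bar a,\bar b\}-o(1).
\end{equation}
Inequalities \eqref{eq:up2} and \eqref{eq:low} contradict \eqref{eq:n0}. This proves Step 1. It also rules out (III), since no rung can be capped when $R=\infty$.

\medskip\noindent\textbf{Step 2: Eventually rungs $1$ and $N$ are both capped.}
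We claim that on every capped rung
\begin{equation}\label{eq:cap}
a\ge R-\Lambda-k_A,\qquad b\ge R-\Lambda-k_B,
\end{equation}
where $\Lambda=L$ in case (II) and $\Lambda=o(R-c_A)$ in case (I).

Consider $b$. If $k_B\ge R$, use Proposition~\ref{prop:stage}(ii). Otherwise $k_A\ge R$, so $p_A=R$, and we use Proposition~\ref{prop:stage}(iii) with $p=R$. In case (II) take $D=L$, for which $\psi(D)=0$. In case (I) put $Q=(R-c_B)/(1-\delta)$, so that $R-k_j\le Q$ for both firms. A log-concave density has exponentially bounded tails. Hence $\psi(D)\le1/Q$ for some $D=O(\log Q)=o(R-c_A)$, and $\Lambda=D+1$ works.

Put $\rho_j=(R-\Lambda-c_j)/2$. In case (II), $\rho_j\ge g+3L/2$. In both cases, $(\rho_j-g)/(R-c_j)$ is eventually bounded below by a positive constant.

Suppose that the lowest capped rung is $i\ge2$. On all rungs $i'<i$ we have $v(i')\ge\delta v(i'+1)$. By \eqref{eq:cap},
\[
v(i)\ge2\rho_B+\delta v(i-1)\ge2\rho_B+\delta^2v(i).
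\]
So $v(i)\ge\rho_B/(1-\delta)$. Since $v(2)\ge\delta^Nv(i)$, we get $V(2)\ge(\delta^N\rho_B-g)/(1-\delta)$. Thus $V(2)/(R-c_B)\to\infty$, and \eqref{eq:ends} gives $k_B(1)>R$ eventually. This contradicts the choice of $i$. Hence rung $1$ is capped, and by the mirror argument so is rung $N$.

\medskip\noindent\textbf{Step 3: Loyalty rarely forms.}
Let $M_B=\min_i\{V(i)-\rho_B(i-1)\}$ and $M_A=\min_i\{U(i)-\rho_A(N-i)\}$, with minima over the rungs. Put
\[
\eta_A=[1-N(1-\delta)]\rho_A-\bar a,\qquad \eta_B=[1-N(1-\delta)]\rho_B-\bar b .
\]
Both are eventually positive. By Step 2 and \eqref{eq:cap}, Lemma~\ref{lem:bar} and its mirror image apply. They give $(1-\delta)M_j+\eps_jM_j^+\ge\eta_j$. With $\eps=\max\{\eps_A,\eps_B\}$, this implies
\begin{equation}\label{eq:M}
M_j\ge\frac{\eta_j}{1-\delta+\eps}>0 .
\end{equation}
On rung $1$, we have $R-k_A=R-c_A+\delta U(2)\ge\delta M_A$ and
\[
R-\Lambda-k_A\le a\le(1-\eps_B)(R-k_A).
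\]
Therefore $\delta\eps_BM_A\le\Lambda$. Similarly $\delta\eps_AM_B\le\Lambda$. Writing $\eta=\min\{\eta_A,\eta_B\}$, we obtain
\begin{equation}\label{eq:eps}
\frac{\eps}{1-\delta+\eps}\le\frac{\Lambda}{\delta\eta}.
\end{equation}

In case (I) the right side tends to zero, so $\eps=o(1-\delta)$. In case (II) it is at most $2/3+o(1)$, so $\eps\to0$. In that case we also have $p_A-k_A\ge a\ge2\rho_A+\delta M_A$ on rung $1$. By Proposition~\ref{prop:stage}(iv) and its mirror image, \eqref{eq:eps} then holds with $\omega(\eps)$ in place of $\Lambda$. Since $\omega(\eps)\to0$, we again have $\eps=o(1-\delta)$.

\medskip\noindent\textbf{Step 4: Profits and shares.}
By \eqref{eq:M}, on every rung
\[
(1-\delta)v(i)\ge\bar b+(1-\delta)M_B\ge\bar b+(1-o(1))\eta_B\ge(1-o(1))\rho_B .
\]
The mirror bound holds for $A$, and (a) follows.

The customer is loyal in period $t$ with probability at most $\eps t$. So she is loyal for a fraction of time at most $\eps/(1-\delta)\to0$. Until she becomes loyal, the cumulative difference between the firms' sales is at most $2n$ in absolute value. By summation by parts, those periods contribute at most $2n(1-\delta)$ to the difference in shares. This proves (b).
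\end{proof}

\noindent\textit{The uniform example.} Here $\pi(z)=(z+3l)^2/(18l)$ for $|z|\le3l$. So $G(z)=4sz/(9l)$ for $|z|\le2s$, and $Z=\{0\}$. We may take $\lambda=1/2$, $D_0=l$ and $\gamma=\pi(0)-\pi(-s)\ge5s/18$. Then \eqref{eq:n0} gives $n_0=O(l/s)$.

For $s=l$, we have $\gamma=5l/18$, $\psi(D_0)=0$, $K_A,K_B\to2l/3$ and $\bar a,\bar b\to2l/9$. Inequalities \eqref{eq:low} and \eqref{eq:up} become
\[
\frac{(5N-14)l}{18}-o(1)\le W\le\frac{38l}{18}+o(1).
\]
This is impossible for $N\ge11$, that is, for $n\ge6$. Steps 2--4 need only $N\ge3$.

\subsection{Proof of Corollary~\ref{cor:scale}}

\begin{proof}
The substitution $p\mapsto c_B+(p-c_B)/t$ turns the scaled game into the original one with ceiling $c_B+(R-c_B)/t$. For small $t$, case (I) of Theorem~\ref{thm:ih} applies. The last claim follows from Proposition~\ref{prop:loyal}(i).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fh}}

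\begin{proof}
Let $n$ satisfy \eqref{eq:n0}. Subscripts count the periods left. Let $\lambda$ be the weight that Proposition~\ref{prop:loyal}(iii) assigns to $\lim_\tau\zeta_\tau$.

(a) Without a ceiling, all surpluses are nonnegative and lie on the profit frontier. Put $X_\tau=U_\tau(1)$ and $Y_\tau=V_\tau(N)$. By \eqref{eq:UV}, $X_\tau,Y_\tau\ge-g$ and $V_{\tau-1}(N-1)\ge Y_{\tau-2}-g$. Proposition~\ref{prop:stage}(iii) with $D=L$ gives $b_\tau(N)\ge k_A-k_B-L$. Using \eqref{eq:ends}, and then the mirror argument, we obtain for $\tau\ge2$
\begin{equation}\label{eq:XY}
Y_\tau\ge Y_{\tau-2}+U_{\tau-1}(N-1)-5g,\qquad X_\tau\ge X_{\tau-2}+V_{\tau-1}(2)-5g .
\end{equation}
For $\tau\ge N$, iterating \eqref{eq:UV} gives
\begin{equation}\label{eq:diag}
\begin{aligned}
U_{\tau-1}(N-1)&=X_{\tau-N+1}+\sum_{i=2}^{N-1}\bigl[a_{\tau-N+i}(i)-\bar a_{\tau-N+i}\bigr],\\
V_{\tau-1}(2)&=Y_{\tau-N+1}+\sum_{i=2}^{N-1}\bigl[b_{\tau+1-i}(i)-\bar b_{\tau+1-i}\bigr].
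\end{aligned}
\end{equation}

Weight the two inequalities in \eqref{eq:XY} by $\lambda$ and $1-\lambda$, and sum over those $\tau\in\{T,T-2,\dots\}$ with $\tau\ge N$. For a fixed rung $i$, the dates in the two lines of \eqref{eq:diag} differ by the even number $N+1-2i$. So all but $O(N)$ of the bracketed terms for that rung can be paired by date. By Proposition~\ref{prop:loyal}, a pair at date $t$ contributes at least $\gamma-o(1)$ as $t\to\infty$. Each unpaired term is at least $-g$, and so is each $X$ and $Y$. Hence
\[
\lambda Y_T+(1-\lambda)X_T\ge\frac T2\bigl[(N-2)\gamma-6g\bigr]-o(T).
\]
By \eqref{eq:n0}, $\max\{X_T,Y_T\}\to\infty$.

Let $C'=(N+3)g$. Equations \eqref{eq:XY} and \eqref{eq:diag} also give
\[
Y_\tau\ge Y_{\tau-2}+X_{\tau-N+1}-C',\qquad X_\tau\ge X_{\tau-2}+Y_{\tau-N+1}-C'.
\]
Each sequence therefore falls by at most $C'+g$ in two steps. Since $N-1$ is even, for large $\tau$ we get
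\[
\min\{X_\tau,Y_\tau\}\ge\max\{X_{\tau-N+1},Y_{\tau-N+1}\}-N(C'+g).
\]
So $m_\tau=\min\{X_\tau,Y_\tau\}-C'$ tends to infinity. It satisfies $m_\tau\ge m_{\tau-2}+m_{\tau-N+1}$, and hence grows at least exponentially. Finally, $u_\tau(i)\ge U_\tau(i)\ge X_{\tau-i+1}-Ng$, and the mirror bound holds for $B$.

(b) Put $\rho=g+3L$, $P=c_A+L+2\rho$ and $M_0=3L+2\rho$. Say that the values have \emph{level} $M$ if $U(i)\ge M+\rho(N-i)$ and $V(i)\ge M+\rho(i-1)$ on all rungs. By the proof of (a), the values without a ceiling have level $M_0$ at some date $\tau_0$. Let $R_1$ exceed $P$ and every price quoted in any state during the last $\tau_0$ periods. By \eqref{eq:foc}, a ceiling $R\ge R_1$ leaves those periods unchanged.

Suppose that the continuation values have level $M\ge M_0$. By \eqref{eq:ends}, $k_A(N)\ge c_A+L+2\rho$. Then $p_A(N)\ge P$, and Proposition~\ref{prop:stage}(iii) gives $b(N)\ge2\rho+c_B-k_B(N)$. For the mirror inequality we need $k_B(1)\ge P$, which holds once $M\ge M_0+\Delta$. We therefore take $\tau_0$ large enough that the level at $\tau_0$ is $M_0+\Delta$, and define $R_1$ with this $\tau_0$.

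For $M\ge M_0+\Delta$, we now have $a(1)\ge2\rho+U(2)\ge M$ and $b(N)\ge M$. Proposition~\ref{prop:stage}(iv) gives
\begin{equation}\label{eq:leak}
\eps_jM\le\omega(\eps_j)\le2L\qquad(j=A,B).
\end{equation}
By Lemma~\ref{lem:bar}, the current values have level $M-2L+\rho-g=M+L$. By induction, the level at date $\tau$ is at least $L\tau-O(1)$. Then \eqref{eq:leak} shows first that $\eps_{j,\tau}\to0$, and next that $\eps_{j,\tau}=o(1/\tau)$.

For large $\tau$, firm $A$ quotes $R$ on rung $N$. So Lemma~\ref{lem:bar} applies with the slope $\rho_B=(R-L-c_B)/2$. Let $M_{B,\tau}=\min_i\{V_\tau(i)-\rho_B(i-1)\}$, which is at most $(R-c_B)\tau$. The lemma gives
\[
M_{B,\tau}\ge M_{B,\tau-1}+\rho_B-\bar b_\tau-o(1).
\]
Since $v_T(\alpha)=\sum_{\tau\le T}\bar b_\tau$, summing gives $v_T(i)\ge\rho_BT-o(T)$. The mirror bound holds for $A$.

For any $\kappa>0$, the probability that loyalty forms while at least $\kappa T$ periods remain is at most $\sum_{\kappa T\le\tau\le T}o(1/\tau)=o(1)$. Until it forms, the firms' sales differ by at most $2n$. So each firm makes $T/2+o(T)$ sales in expectation.
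\end{proof}

\subsection{Proof of Theorem~\ref{thm:gold}}

\begin{proof}
(a) Let $E$ be the largest value of $\varphi u+v$ or $u+\varphi v$ over all states. Fix a state, and let $u^j,v^j$ be the expected continuation values after a sale by $j$. Suppose $k_A\le k_B$. The other case is the mirror image. By Proposition~\ref{prop:stage}(i), $a\le k_B-k_A+L$ and $b\le L$. Since $v^B\ge0$, equations \eqref{eq:k} and \eqref{eq:val} give
\[
u\le\delta(u^A+v^A)+g,\qquad v\le\delta v^A+g .
\]
Using $\varphi^2=\varphi+1$ and $u^A\ge0$, both $\varphi u+v$ and $u+\varphi v$ are at most
\[
\delta\varphi(u^A+\varphi v^A)+\varphi^2g\le\delta\varphi E+\varphi^2g .
\]
Hence $E\le\varphi^2g/(1-\varphi\delta)$. All values lie in $[0,E/\varphi]$, so $k_j\le c_A+\varphi\delta g/(1-\varphi\delta)$. Adding $L\le g$ gives the bound on prices.

(b) Normalize both costs to zero, and let $\xi$ be uniform on $[-l,l]$ with $l<R$. The states are $x_A$, $x_B$ and $x_0$, with biases $3l$, $-3l$ and $0$. A sale by $A$ in $x_A$ leads to $x_B$, and a sale by $B$ in $x_B$ leads to $x_A$. Every other sale leads to $x_0$. The customer starts in $x_A$. A Markov equilibrium exists by Brouwer's theorem, as before.

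In $x_0$ each firm earns $l/2$ per period. Let $U$ and $V$ denote values in excess of those in $x_0$. In $x_B$, firm $A$ avoids selling by quoting $R$, so $U(x_B)\ge\delta U(x_A)-l/2$.

In $x_A$, we have $k_A=-\delta U(x_B)$, $k_B=\delta V(x_B)$ and $U(x_A)=a-l/2$. So any bound $a\ge p-k_A$ implies
\begin{equation}\label{eq:gold}
(1-\delta^2)U(x_A)\ge p-l .
\end{equation}
By Proposition~\ref{prop:stage}(ii), either $a\ge0$ or \eqref{eq:gold} holds with $p=R$. In both cases $U(x_A)\ge-l/2$. Also, $A$ sells surely at the price $p=\min\{R,\delta V(x_B)+2l\}$, so \eqref{eq:gold} holds for this $p$. Together with the mirror bounds, $m=\min\{U(x_A),V(x_B)\}$ satisfies
\[
m\ge-l/2,\qquad(1-\delta^2)m\ge\min\{R-l,\ \delta m+l\}.
\]
Since $0\le\delta^2+\delta-1\le1$, the inequality $(1-\delta^2)m\ge\delta m+l$ is incompatible with $m\ge-l/2$. Hence $(1-\delta^2)m\ge R-l$, and so $\delta m\ge R-l$.

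Therefore $B$ quotes at least $R-l$ in $x_A$. Firm $A$ then sells surely at every admissible price, so it charges $R$. The mirror statement holds in $x_B$, and the firms alternate forever at price $R$. Here $L=4l$ is arbitrarily small.
\end{proof}

\end{document}
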